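# THE EFFECT OF THE SHIFT ON BEST KRYLOV APPROXIMATIONS TO THE MATRIX EXPONENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be symmetric and positive semi-definite. The shift of the shift-and-invert Lanczos method for $\exp(-\tau A)v$ is usually taken from a worst case problem on the half-line. We ask how the distance from $\exp(-\tau A)v$ to the Krylov space depends on the shifts when $A$ and $v$ are given. We show that every function $p(x)/\prod_{j=1}^n(1+\gamma_jx)$ with $\deg p\le n$ and $\gamma_j\ge0$ can be replaced by one with a single repeated shift that is at least as close to $\exp(-\tau x)$ at every $x\ge0$. If $v$ has components in at least $n+3$ eigenspaces, then the distance after $n$ solves has at most $n$ local minima in the shift $\gamma>0$. They occur exactly where the next solve gains nothing, they interlace with those for $n-1$ solves, and they are counted by a Sturm sequence. The same argument on the half-line proves a conjecture of van den Eshof and Hochbruck. Finally, the shift-and-invert space of dimension $m$ is at least as good as the polynomial Krylov space, for all $A$ and $v$, if $\gamma\le\tau/(3m)$. For $m\to\infty$ the sharp threshold is asymptotic to $\tau/(2m)$. These results concern best approximations from the spaces, not the Lanczos iterates.

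**1. Introduction.** We consider the approximation of

$$y=\exp(-\tau A)v,\qquad \|v\|_2=1,\quad \tau>0,$$

for a real symmetric positive semi-definite matrix $A$. The method of van den Eshof and Hochbruck [14] and of Moret and Novati [10] applies the Lanczos process to $(I+\gamma A)^{-1}$. More generally, $n$ solves with shifts $\gamma_1,\dots,\gamma_n$ give access to the space

$$\Big\{p(A)\prod_{j=1}^n(I+\gamma_jA)^{-1}v \;\Big|\; p\in\Pi_n\Big\},\tag{1.1}$$

where $\Pi_n$ denotes the real polynomials of degree at most $n$. Let $D_n(\gamma)$ be the distance from $y$ to this space when all shifts equal $\gamma$. The value $D_n(0)$ belongs to the ordinary Krylov space.

The choice of the shifts is normally based on the uniform error on the half-line, which for one shift and $\tau=1$ is

$$E_n^n(\gamma)=\min_{p\in\Pi_n}\sup_{x\ge0}\big|e^{-x}-p(x)(1+\gamma x)^{-n}\big|.$$

In this norm different real shifts bring no gain, by a theorem of Borwein [3]. Andersson [1] found the asymptotically optimal shift $\sqrt2/n$ and the rate $(\sqrt2-1)^n$, and Xue and Zhang [15] recently determined the order of the prefactor. However, a main point of [14] is that the Krylov space adapts to $A$ and $v$ and often does far better than the uniform bound. It is therefore natural to ask how the distance depends on the shifts *for the problem at hand*. We give three answers, none of which assumes anything about the distribution of the eigenvalues.

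1. Different nonnegative shifts never produce a better space (1.1) than the best single shift. In fact each rational function in (1.1) is dominated pointwise on $[0,\infty)$ by one with a single shift (Theorem 3.2).

2. Suppose that $v$ has components in at least $n+3$ eigenspaces. Then $\gamma>0$ is a local minimizer of $D_n$ if and only if $D_{n+1}(\gamma)=D_n(\gamma)$. The local maximizers of $D_n$ are the shifts with $D_n(\gamma)=D_{n-1}(\gamma)$. The number of local minimizers in $(0,\gamma)$ equals the number of sign changes in $v_2^*y,\dots,v_{n+2}^*y$, where the $v_j$ are the Lanczos vectors for the shift $\gamma$ (Theorem 4.1). The theorem also holds in uniform norms, and this proves Conjecture 3.1 of [14] on the local minima of $E_n^n$.

3. Let $m=n+1$. If $\gamma\le\tau/(3m)$, then $D_n(\gamma)\le D_n(0)$ for all $A$ and $v$. For large $m$ the constant 3 can be lowered to $2+o(1)$. For $\gamma=\tau/(\sigma m)$ with fixed $0<\sigma<2$, the worst ratio $D_n(\gamma)/D_n(0)$ grows exponentially, with base $(2/\sigma)e^{\sigma/2-1}$ (Theorem 5.1).

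Section 2 contains the setting and a lemma on the zeros of the error. The three answers are proved in Sections 3, 4 and 5.

The closest earlier results are the theorem of Borwein, which was conjectured by Kaufman and Taylor and by Lau, and the theorem of Nørsett and Wolfbrandt [11] that equal shifts minimize the error constant at the origin among real-pole approximations of maximal order. Each concerns a particular measure of the error. For numerator degree $n$, the optimality of equal shifts in both senses follows from our pointwise theorem. The influence of a given spectrum on rational Krylov methods has been studied asymptotically in [2], and numerical tuning of the shift in [9]. We are not aware of earlier versions of the three results above, or of a proof of the conjecture. The origins of our tools are discussed in Section 4.2.

**2. The zeros of the error.** We replace $A$ by $\tau A$ and put $f(x)=e^{-x}$ and $s_j=\tau/\gamma_j$. For $\mathbf s\in(0,\infty)^n$ we define

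$$Q(x)=\prod_{j=1}^n(x+s_j),\qquad \mathcal R(\mathbf s)=\{P/Q\mid P\in\Pi_n\},\qquad d(\mathbf s)=\min_{r\in\mathcal R(\mathbf s)}\|f-r\|.$$

If all $s_j$ equal $s$, we write $\mathcal R_n(s)$ and $d_n(s)$. Two kinds of norm are admitted.

* (N1) $\|g\|^2=\sum_{x\in\Sigma}w(x)g(x)^2$, where $\Sigma\subset[0,\infty)$ is finite and $w>0$.
* (N2) $\|g\|=\max_{x\in\Sigma}w(x)|g(x)|$, where $\Sigma$ is a compact subset of $[0,\infty)$ or $\Sigma=[0,\infty]$, and $w$ is positive and continuous on $\Sigma$.

The norm $\|g(\tau A)v\|_2$ of the original problem is of type (N1) and gives $d_n(s)=D_n(\tau/s)$. Here $\Sigma$ consists of the eigenvalues of $\tau A$ in whose eigenspaces $v$ has a component. The choice $\Sigma=[0,\infty]$, $w=1$ in (N2) gives $d_n(s)=E_n^n(1/s)$.

We need two standard facts. First, $\mathcal R(\mathbf s)$ is a Haar space of dimension $n+1$ on $[0,\infty]$. If $\Sigma$ has at least $n+1$ points, the best approximation $r$ is therefore unique and depends continuously on $\mathbf s$. Unless $\|f-r\|=0$, the error has at least $n+1$ sign changes on $\Sigma$. This follows from orthogonality for (N1) and from the alternation theorem for (N2).

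Second, let $\|\varepsilon\|>0$, and let $C$ be a convex cone containing 0 such that $\|\varepsilon-c\|\ge\|\varepsilon\|$ for all $c\in C$. By the separation theorem there is a linear functional $\mu$ with

$$\|\mu\|=1,\qquad \mu(\varepsilon)=\|\varepsilon\|,\qquad \mu\le0\ \text{ on } C.\tag{2.1}$$

For both kinds of norm, the first two conditions force $\mu$ to be a nonzero signed measure that is carried by $\{x\in\Sigma\mid\varepsilon(x)\ne0\}$ and has the sign of $\varepsilon$.

LEMMA 2.1. *Let $n\ge1$, $0<s_1\le\dots\le s_n$, $P\in\Pi_n$ and $\varepsilon=f-P/Q$. Then $\varepsilon$ has at most $n+2$ zeros in $(-s_1,\infty)$, counted with multiplicity. Let $\eta$ be the sign of $\varepsilon$ immediately to the right of $-s_1$. If there are $n+2$ zeros, then*

$$\eta P(-s_j)<0,\qquad j=1,\dots,n.$$

*Proof.* If $r=P/Q$ is constant, there is at most one zero. Otherwise

$$r(x)=r(\infty)+\int_0^\infty q(u)e^{-xu}\,du,\qquad x>-s_1,$$

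where $q(u)\not\equiv0$ is the sum of the residues of $e^{zu}r(z)$. An exponential polynomial with real exponents of total multiplicity $n$ has at most $n-1$ real zeros [12, Part V, Problem 75]. Let $u_1,\dots,u_k$, with $k\le n-1$, be the sign changes of $q$ in $(0,\infty)$, and put $\pi(u)=u(u-1)^2\prod_i(u-u_i)$. The operator $\pi(-d/dx)$ annihilates constants and $f$. Hence

$$\pi(-d/dx)\,\varepsilon(x)=-\int_0^\infty\pi(u)q(u)e^{-xu}\,du\ne0,\qquad x>-s_1.$$

By Rolle's theorem each first order factor of the operator lowers the number of zeros by at most one. Thus $\varepsilon$ has at most $k+3\le n+2$ zeros.

Suppose that there are $n+2$. Then $q$ has $n-1$ distinct positive zeros, and $q(0)\ne0$. Fix $j$, denote the other entries of $\mathbf s$ by $b_1,\dots,b_{n-1}$, and put

$$q_0=q,\qquad q_i=q_{i-1}'+b_iq_{i-1},\quad 1\le i\le n-1.$$

Then $q_i(u)$ is the sum of the residues of $e^{zu}r(z)(z+b_1)\cdots(z+b_i)$. So it vanishes identically or has at most $n-1-i$ real zeros.

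Assume inductively that $q_{i-1}\not\equiv0$ has $n-i$ distinct positive zeros. Then $e^{b_iu}q_{i-1}(u)$ is not constant, and its derivative is $e^{b_iu}q_i(u)$. Hence $q_i$ has one zero between any two consecutive zeros of $q_{i-1}$ and no other real zero. This continues the induction. It also shows that $e^{b_iu}q_{i-1}(u)$ has a nonvanishing derivative from $u=0$ up to its first zero, so that $q_i(0)q_{i-1}(0)<0$.

Finally, $q_{n-1}(u)=P(-s_j)e^{-s_ju}$. Therefore $P(-s_j)$ has the sign of $(-1)^{n-1}q(0)$, which does not depend on $j$. This sign is $-\eta$, because $Q(x)\varepsilon(x)\to-P(-s_1)$ as $x\downarrow-s_1$. □

With such an error $\varepsilon$ we associate the polynomial

$$\omega(x)=\eta\prod_{i=1}^k(x_i-x),$$

where $x_1,\dots,x_k$ are all zeros of $\varepsilon$ in $(-s_1,\infty)$, with multiplicity. It has the sign of $\varepsilon$ on this interval, and $\eta\,\omega(-s_j)>0$ for all $j$. Let $W$ be a polynomial of exact degree $k$ that is positive on $[0,\infty)$. Then $\omega/W$ has the sign of $\varepsilon$ at every point of $[0,\infty]$ where $\varepsilon\ne0$. Consequently every functional as in (2.1) satisfies

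$$\mu(\omega/W)>0.\tag{2.2}$$

We also use the monic Laguerre polynomials $\Lambda_n=(-1)^nn!\,L_n^{(1)}$. The Rodrigues formula and the generating function [13, Section 5.1] give

$$\frac{d^{n+1}}{dz^{n+1}}\big(z^ne^{-z}\big)=(-1)^{n+1}e^{-z}\Lambda_n(z),\tag{2.3}$$

$$\exp\Big(-\frac{z\zeta}{1-\zeta}\Big)=1+z\sum_{k\ge1}\Lambda_{k-1}(z)\frac{(-\zeta)^k}{k!},\qquad|\zeta|<1.\tag{2.4}$$

The zeros of $\Lambda_n$ are positive. The largest one, $\ell_n$, satisfies $\ell_n\le4n-2$, by Gershgorin's theorem applied to the recurrence $zL_k^{(1)}=(k+1)\big(2L_k^{(1)}-L_{k+1}^{(1)}-L_{k-1}^{(1)}\big)$.

**3. One shift is enough.** We first show that the error can always be reduced by moving the extreme poles inwards.

THEOREM 3.1. *Let the norm be of type (N1) or (N2), and let $\Sigma$ have at least $n+3$ points. Let $0<s_1\le\dots\le s_n$ with $s_1<s_n$. Then $\mathbf s$ is not a local minimizer of $d$ on $[s_1,s_n]^n$, and there is an $s\in[s_1,s_n]$ with $d_n(s)<d(\mathbf s)$.*

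*Proof.* Let $r=P/Q$ be the best approximation and $\varepsilon=f-r$. By Lemma 2.1, $\|\varepsilon\|>0$. Consider the convex cone

$$C=\Big\{\frac GQ-h_1\frac r{x+s_1}+h_2\frac r{x+s_n}\;\Big|\;G\in\Pi_n,\ h_1,h_2\ge0\Big\}.$$

Given $c\in C$ and a small $\theta>0$, replace $P$, $s_1$, $s_n$ by $P+\theta G$, $s_1+\theta h_1$, $s_n-\theta h_2$. The new parameters lie in $[s_1,s_n]^n$, and the new function is $r+\theta c+O(\theta^2)$, uniformly on $[0,\infty]$. By convexity its error is at most

$$\|\varepsilon\|-\theta\big(\|\varepsilon\|-\|\varepsilon-c\|\big)+O(\theta^2).$$

The first assertion follows if $\|\varepsilon-c\|<\|\varepsilon\|$ for some $c\in C$.

Suppose that there is no such $c$, and take $\mu$ from (2.1). It vanishes on $\mathcal R(\mathbf s)$. With $H_j=\mu\big(1/((x+s_j)Q)\big)$, division by $x+s_j$ gives

$$\mu\Big(\frac G{(x+s_j)Q}\Big)=G(-s_j)H_j,\qquad G\in\Pi_{n+1}.\tag{3.1}$$

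Since $\mu\le0$ on $C$, we obtain

$$P(-s_1)H_1\ \ge\ 0\ \ge\ P(-s_n)H_n.\tag{3.2}$$

The error has either $n+2$ or $n+1$ zeros in $(-s_1,\infty)$.

If it has $n+2$ zeros, Lemma 2.1 and (3.2) give $\eta H_1\le0\le\eta H_n$. By partial fractions,

$$\mu\Big(\frac\omega{(x+s_1)(x+s_n)Q}\Big)=\frac{\omega(-s_1)H_1-\omega(-s_n)H_n}{s_n-s_1}\le0.$$

This contradicts (2.2).

If it has $n+1$ zeros, then (2.2) and (3.1) with $G=\omega$ give $\eta H_j>0$. Hence $\eta P(-s_1)\ge0\ge\eta P(-s_n)$. On the other hand, $-\eta P(-s_1)=\lim_{x\downarrow-s_1}\eta Q\varepsilon\ge0$. Thus $P=(x+s_1)P_1$ with $P_1\in\Pi_{n-1}$, and $r\in\mathcal R(s_2,\dots,s_n)$. For this space $n+1$ is the maximal number of zeros in $(-s_2,\infty)$. So there are no further zeros, the sign $\eta$ is unchanged, and Lemma 2.1 gives $\eta P_1(-s_n)<0$. Then

$$\eta P(-s_n)=(s_1-s_n)\,\eta P_1(-s_n)>0,$$

which is again a contradiction.

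For the second assertion, minimize $d$ over the cube $[s_1,s_n]^n$. By the first assertion the minimum is less than $d(\mathbf s)$, and all entries of a minimizer are equal. □

Because the weight in (N2) is arbitrary, the norm can be removed from the statement.

THEOREM 3.2. *Let $r(x)=p(x)/\prod_{j=1}^n(1+\gamma_jx)$ with $p\in\Pi_n$ and $\gamma_j\ge0$. There are $\widetilde p\in\Pi_n$ and $\gamma\in[\min_j\gamma_j,\max_j\gamma_j]$ such that*

$$\Big|e^{-\tau x}-\frac{\widetilde p(x)}{(1+\gamma x)^n}\Big|\le\big|e^{-\tau x}-r(x)\big|\qquad\text{for all }x\ge0.$$

*Proof.* We may assume that $\tau=1$ and that the $\gamma_j$ are not all equal. For $i=1,2,\dots$ let $r^{(i)}$ arise from $r$ by adding $1/i$ to every shift. Apply Theorem 3.1 to the norm (N2) with

$$\Sigma=[0,i],\qquad w=\big(|f-r^{(i)}|+1/i\big)^{-1}.$$

Since $\|f-r^{(i)}\|\le1$, we find $p_i\in\Pi_n$ and $\gamma^{(i)}$ with $\gamma^{(i)}-1/i\in[\min\gamma_j,\max\gamma_j]$ and

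$$\big|f-p_i\,(1+\gamma^{(i)}x)^{-n}\big|\le|f-r^{(i)}|+1/i\quad\text{on }[0,i].$$

The $p_i$ are uniformly bounded on $[0,1]$. Hence a subsequence of $(p_i,\gamma^{(i)})$ converges, and its limit has the required property. □

The new function depends only on $r$ and $\tau$. By the spectral theorem it is at least as accurate as $r$ for all $A$ and $v$ simultaneously.

Both theorems remain true for the other functions used in exponential integrators,

$$f(x)=(-x)^{-l}\Big(e^{-x}-\sum_{i<l}\frac{(-x)^i}{i!}\Big),\qquad l\ge1.$$

Only Lemma 2.1 has to be checked. We have $(-x)^l\varepsilon=e^{-x}-\widetilde P/Q$ with $\widetilde P\in\Pi_{n+l}$ and $\widetilde P(-s_j)=s_j^lP(-s_j)$. The proof of the lemma applies to this function once the factor $u$ in $\pi$ is replaced by $u^{l+1}$. It allows $l$ more zeros, and these are taken up by the factor $(-x)^l$.

**4. The error as a function of the shift.** From now on all shifts are equal. The space $\mathcal R_k(s)$ consists of the polynomials of degree at most $k$ in $t=1/(x+s)$. Let $r_k$ be the best approximation from it, and let $a_k(s)$ be the coefficient of $t^k$ in $r_k$. This coefficient is continuous in $s$. By uniqueness,

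$$Z_k:=\{s>0\mid d_{k+1}(s)=d_k(s)\}=\{s>0\mid a_{k+1}(s)=0\}.$$

In the matrix case $a_k(s)$ has the sign of $v_{k+1}^*y$, where $v_1=v,v_2,\dots$ are the Lanczos vectors for $(I+\gamma A)^{-1}$. As usual they are normalized so that the off-diagonal Lanczos coefficients are positive.

THEOREM 4.1. *Let $n\ge1$, let the norm be of type (N1) or (N2), and let $\Sigma$ have at least $n+3$ points.*

(i) *For every $s>0$ we have $d_{n+2}(s)<d_n(s)$.*

(ii) *The local minimizers of $d_n$ on $(0,\infty)$ are the points of $Z_n$, and its local maximizers are the points of $Z_{n-1}$. All these extrema are strict, and $d_n$ is strictly monotone between them. In particular $Z_n$ and $Z_{n-1}$ strictly interlace.*

(iii) *The number of points of $Z_n$ in $(s,\infty)$ equals the number of sign changes in $a_1(s),\dots,a_{n+1}(s)$, zeros being omitted. In particular $d_n$ has at most $n$ local minima.*

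We prove two lemmas under the assumptions of the theorem. The first gives the sign properties of a Sturm sequence.

LEMMA 4.2. (a) *For $1\le k\le n+2$, the coefficient $a_k(s)$ has the sign of $\Lambda_{k-1}(s+\xi)$ for some finite $\xi=\xi(k,s)$ in the convex hull of $\Sigma$. In particular $a_1>0$ and $Z_0=\emptyset$.*

(b) *If $1\le k\le n$ and $s\in Z_k$, then $a_k(s)a_{k+2}(s)<0$.*

*Proof.* (a) The function $r_k$ interpolates $f$ at $k+1$ distinct finite points of the convex hull. So $a_k$ is a divided difference of order $k$ of $F(t)=e^{s-1/t}$, and it equals $F^{(k)}/k!$ at an intermediate point. Put $z=1/t$. The left side of (2.4) is $F(t(1-\zeta))/F(t)$, which shows that $F^{(k)}(t)=F(t)z^{k+1}\Lambda_{k-1}(z)$.

(b) Let $\varepsilon=f-r_k$. By Lemma 2.1, $\|\varepsilon\|>0$. Since $r_k=r_{k+1}$, the error has $k+2$ sign changes, the maximum allowed by Lemma 2.1. For $r_k=P/(x+s)^k$ we have $P(-s)=a_k$, so $\eta a_k<0$. Moreover $r_{k+2}\ne r_k$, since otherwise there would be $k+3$ sign changes. Hence $d_{k+2}<d_k$.

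Take $\mu$ from (2.1) with $C=\mathcal R_{k+1}(s)$. By (2.2),

$$0<\mu(\omega t^{k+2})=\omega(-s)\mu(t^{k+2}),$$

so $\mu(t^{k+2})$ has the sign $\eta$. Finally,

$$a_{k+2}\,\mu(t^{k+2})=\mu(\varepsilon)-\mu(f-r_{k+2})\ge d_k-d_{k+2}>0.$$

Thus $\eta a_{k+2}>0$. □

The second lemma rests on the observation that a small change of the shift imitates a small part of a further Krylov step.

LEMMA 4.3. (a) *Let $1\le k\le n+1$. Then $d_k$ is strictly increasing on every open interval where $a_ka_{k+1}>0$, and strictly decreasing on every open interval where $a_ka_{k+1}<0$.*

(b) *For $1\le k\le n$, every point of $Z_k$ is a strict local maximizer of $d_{k+1}$.*

*Proof.* Fix $s$ and put $\tilde t=1/(x+s+h)$. Then $t=\tilde t/(1-h\tilde t)$, and uniformly on $[0,\infty]$

$$t^j=\tilde t^{\,j}+jh\,\tilde t^{\,j+1}+\binom{j+1}2h^2\,\tilde t^{\,j+2}+O(h^3).\tag{4.1}$$

(a) Let $\theta=-kha_k/a_{k+1}$. By (4.1), the function $(1-\theta)r_k+\theta r_{k+1}$ lies within $O(h^2)$ of $\mathcal R_k(s+h)$. If $h$ is small and $ha_ka_{k+1}<0$, then $0<\theta<1$ and

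$$d_k(s+h)\le d_k(s)-\theta\big(d_k(s)-d_{k+1}(s)\big)+O(h^2)<d_k(s).$$

Thus, if $a_ka_{k+1}>0$ on a compact interval, the minimum of $d_k$ over it is attained only at the left end. This proves strict increase. The other case is symmetric.

(b) Let $\theta=-\binom{k+1}2h^2a_k/a_{k+2}$, which is positive for $h\ne0$ by Lemma 4.2. By (4.1), the function $(1-\theta)r_k+\theta r_{k+2}$ lies within $O(|h|^3)$ of $\mathcal R_{k+1}(s+h)$. Since $d_k(s)=d_{k+1}(s)>d_{k+2}(s)$, we get for all small $h\ne0$

$$d_{k+1}(s+h)\le d_{k+1}(s)-\theta\big(d_{k+1}(s)-d_{k+2}(s)\big)+O(|h|^3)<d_{k+1}(s).\qquad\square$$

*Proof of Theorem 4.1.* By Lemma 4.2, $a_{n+1}$ and $a_{n+2}$ have no common zero. This is (i).

Let $1\le k\le n$ and $s_0\in Z_k$. Choose an open interval $J\ni s_0$ on which $a_ka_{k+2}<0$. Suppose that $J$ contains two points $s'<s''$ of $Z_k$. By Lemma 4.3(b), the minimum of $d_{k+1}$ over $[s',s'']$ is not attained in $Z_k$. By Lemma 4.3(a), it is not attained anywhere else. This contradiction shows that $Z_k\cap J=\{s_0\}$.

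The product $a_{k+1}a_{k+2}$ therefore has a constant sign on each side of $s_0$ in $J$. As $s_0$ is a local maximizer of $d_{k+1}$, this sign is positive on the left and negative on the right. Hence

$$a_ka_{k+1}\ \text{ changes from negative to positive at each point of }Z_k.\tag{4.2}$$

Together with Lemma 4.3 and $Z_0=\emptyset$, this proves (ii).

Let $V(s)$ be the number of sign changes in (iii). The sets $Z_k$ are closed and discrete in $(0,\infty)$, so they meet each compact interval in finitely many points. The first member $a_1$ of the sequence never vanishes. A zero of one of $a_2,\dots,a_n$ does not affect $V$, because its two neighbors have opposite signs. By (4.2), $V$ drops by one at each point of $Z_n$ and is continuous from the right there. Finally, $V(s)=0$ for large $s$ by Lemma 4.2(a). This proves (iii). □

COROLLARY 4.4. *Under the assumptions of Theorem 4.1, the local minimizers of $d$ on $(0,\infty)^n$ are exactly the points $(s,\dots,s)$ with $s\in Z_n$.*

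*Proof.* By Theorem 3.1 a local minimizer lies on the diagonal, and then $s\in Z_n$. Conversely, let $s\in Z_n$ and let $\mathbf s$ be close to $(s,\dots,s)$. Theorem 3.1 provides an $s'$ close to $s$ with $d(\mathbf s)\ge d_n(s')\ge d_n(s)$. □

Lemma 4.2(a) also locates these points. If $s\in Z_n$, then $s+\xi$ is a zero of $\Lambda_n$ for some $\xi$ in the convex hull of $\Sigma$. So every locally optimal positive shift satisfies $\gamma\ge\tau/(4n-2)$. If $\max\Sigma$ is less than the smallest zero of $\Lambda_n$, the signs of $a_1,\dots,a_{n+1}$ alternate for small $s$. Hence the bound $n$ in (iii) is attained in the matrix case.

**4.1. The conjecture of van den Eshof and Hochbruck.** The following statement was formulated in [14, Conjecture 3.1] on the basis of computations with the Remez algorithm.

THEOREM 4.5. *For every $n\ge1$ the function $E_n^n(\gamma)$ has exactly $n$ local minima on $(0,\infty)$. They coincide, in position and in value, with the local maxima of $E_{n+1}^{n+1}$, and they strictly interlace with the local minima of $E_{n+1}^{n+1}$.*

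*Proof.* Take $\Sigma=[0,\infty]$ and $w=1$. In view of Theorem 4.1 it remains to show that $a_ka_{k+1}<0$ for $1\le k\le n$ and small $s$. Since $a_1>0$, we have $d_k(s)<d_0=1/2$.

We claim that $d_k(s)\to1/2$ as $s\to0$. In the variable $u=s/(x+s)\in[0,1]$, the function $r_k$ is a polynomial of degree at most $k$ that is bounded by $3/2$. The function $f=\exp(s-s/u)$ vanishes at $u=0$ and tends to 1 at every $u>0$. If $\delta$ is a limit point of $d_k(s)$, a subsequence yields a polynomial $p$ with $|p(0)|\le\delta$ and $|1-p(u)|\le\delta$ on $(0,1]$. Hence $\delta\ge1/2$, which proves the claim.

The sets $Z_k$ and $Z_{k-1}$ are finite, so $a_ka_{k+1}$ has a constant sign near $s=0$. By the claim $d_k$ cannot be increasing there. By Lemma 4.3(a) the sign is negative. □

**4.2. Discussion.** The count of $n+2$ zeros in Lemma 2.1 is the analogue for real nodes of the order barrier in [11]; see [8] for bounds of this kind. Its proof is Laguerre's argument for the rule of signs [12, Part V], and we claim no novelty for the count. Tangent cones, as used in Theorem 3.1, are a standard device in nonlinear approximation [4]. Lemma 4.3(a) has a forerunner in systems theory. Clowes [5] showed that the least squares error of a truncated Laguerre series is stationary in the time scale when one of two consecutive coefficients vanishes. That condition holds for general functions and does not tell minima from maxima. For the exponential, the sign information in Lemma 2.1 settles this and leads to the count.

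The restriction to one time $\tau$ in Section 3 matters. If the same poles have to serve a long time interval, distinct real poles can be much better, as shown by Güttel and Shao [6].

**5. Comparison with the polynomial Krylov space.** We now ask whether the spectral transformation can do harm. Let $K_n(\gamma)$ be the least constant such that

$$D_n(\gamma)\le K_n(\gamma)\,D_n(0)$$

for all symmetric positive semi-definite $A$, of any size, and all $v$.

THEOREM 5.1. *Let $n\ge1$, $m=n+1$ and $\gamma=\tau/(\sigma m)$ with $\sigma>0$.*

(i) *We have $K_n(\gamma)\le1$ whenever*

$$\sigma\ge\min\Big\{3,\ 2+\Big(\frac{6(2+\log m)}m\Big)^{1/3}\Big\}.$$

(ii) *If $\sigma\ge2$, then $K_n(\gamma)\le e\sqrt m$.*

(iii) *Let $\sigma<2$ be fixed and put $\varrho(\sigma)=(2/\sigma)e^{\sigma/2-1}>1$. There is a $c=c(\sigma)>0$ such that, for all sufficiently large $m$,*

$$c\,m^{-1/2}\varrho(\sigma)^m\le K_n(\gamma)\le e\,m^{1/2}\varrho(\sigma)^m.$$

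The proof uses an exact expression for $K_n$. For $X,s>0$ we define

$$R(X,s)=\frac{\int_0^Xu^ne^{-u}\Lambda_n(u+s)\,du}{s^n\int_0^Xu^ne^{-u}\,du}.$$

LEMMA 5.2. *With $s=\tau/\gamma$ we have $K_n(\gamma)=\sup\{|R(X,s')| : X>0,\ s'\ge s\}$.*

*Proof.* Denote the supremum by $K^*$ and put $Q=(x+s)^n$. Let $p\in\Pi_n$ and $r\in\mathcal R_n(s)$ interpolate $f$ at the same distinct nodes $x_0,\dots,x_n\ge0$. For any other $x\ge0$, Newton's remainder formula gives

$$\frac{f(x)-r(x)}{f(x)-p(x)}=\frac{(Qf)[x_0,\dots,x_n,x]}{Q(x)\,f[x_0,\dots,x_n,x]}.\tag{5.1}$$

Let $b$ be the smallest of these $n+2$ points. For smooth $g$, the divided difference $g[x_0,\dots,x_n,x]$ is the divided difference of $g[b,\cdot]$ at the other $n+1$ points. By the Hermite–Genocchi formula it is the integral of

$$\frac{d^n}{dX^n}\,g[b,b+X]=\int_0^1\theta^ng^{(n+1)}(b+\theta X)\,d\theta\tag{5.2}$$

against a positive measure on $X\ge0$ that does not depend on $g$. For $g=f$ the quantity (5.2) has a constant sign. By (2.3), its value for $g=Qf$ is $Q(b)R(X,s+b)$ times its value for $g=f$. As $Q(b)\le Q(x)$, we obtain

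$$|f-r|\le K^*|f-p|\quad\text{on }[0,\infty).\tag{5.3}$$

If $\Sigma$ has at most $n+1$ points, both distances vanish. Otherwise the best polynomial interpolates $f$ at $n+1$ distinct nonnegative nodes, and (5.3) applies to it. Hence $K_n\le K^*$.

Conversely, let $b\ge0$ and $X>0$. Take $\Sigma=\{b,x_0,\dots,x_n\}$ with distinct $x_i>b$, with weight $\delta^2$ at $b$ and weight 1 elsewhere. Up to normalization, this norm comes from a diagonal matrix and a vector. In either space the least squares error divided by $\delta$ tends, as $\delta\to0$, to the modulus at $b$ of the error of interpolation at $x_0,\dots,x_n$. So $K_n$ is at least the modulus of (5.1) at $x=b$. Letting all $x_i$ tend to $b+X$ gives $K_n\ge|R(X,s+b)|$. □

*Proof of Theorem 5.1.* Fix $s=\sigma m$. By (2.3) and integration by parts, $R(\infty,s)=1$. Put $X_0=\max\{0,\ell_n-s\}$ and

$$M=\max\Big\{1,\ \sup_{0<X\le X_0}|R(X,s)|\Big\},$$

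where an empty supremum is omitted. We claim that $|R(X,s)|\le M$ for all $X$.

The function $\phi(u)=s^{-n}\Lambda_n(u+s)$ is nonnegative and increasing on $[X_0,\infty)$. Thus $\int_0^Xu^ne^{-u}(\phi+M)\,du$ is nonnegative at $X_0$ and increases afterwards. The integral $\int_0^Xu^ne^{-u}(\phi-M)\,du$ is nonpositive at $X_0$ and at $\infty$. In between, its derivative can only change from negative to positive, so it is nonpositive throughout. This proves the claim.

The left side of (2.4) is bounded by $e^{z/2}$ for $|\zeta|<1$ and $z>0$. Cauchy's estimate gives $|\Lambda_n(z)|\le m!\,e^{z/2}/z$, and hence $|\phi(u)|\le m!\,s^{-m}e^{(s+u)/2}$.

Let $0\le\theta\le1/2$. For $u\le X$ we have $e^{u/2}\le e^{(1/2-\theta)X}e^{\theta u}$. The mean of $e^{\theta u}$ over $[0,X]$ with weight $u^ne^{-u}$ is at most its mean over $[0,\infty)$, which is $(1-\theta)^{-m}$. If $0<X\le X_0$, then $X\le4m-6-s$. With $m!\le e\sqrt m\,(m/e)^m$ we obtain

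$$|R(X,s)|\le e^{6\theta-2}\sqrt m\,\Big(\frac{e^{1-\theta(4-\sigma)}}{\sigma(1-\theta)}\Big)^m,\qquad 0<X\le X_0.\tag{5.4}$$

We choose $\theta$ as follows.

* For $\sigma\le2$ take $\theta=1/2$. Then (5.4) equals $e\sqrt m\,\varrho(\sigma)^m$.
* For $2\le\sigma\le3$ take $\theta=(3-\sigma)/(4-\sigma)$. With $a=\sigma/2-1$ the base in (5.4) is $e^{2a}(1-a)/(1+a)\le e^{-2a^3/3}$. So (5.4) is at most $e\sqrt m\exp(-m(\sigma-2)^3/12)$.
* For $\sigma\ge3$ take $\theta=0$. Then (5.4) is at most $e^{-2}\sqrt m\,(e/3)^m<1$.

We apply these bounds to every $s'\ge s$ in Lemma 5.2. Since $\varrho$ decreases on $(0,2]$ to $\varrho(2)=1$, we obtain (i), (ii) and the upper bound in (iii).

For the lower bound we use the Plancherel–Rotach formula [13, Theorem 8.22.8]. For $z=4m\cos^2\psi$, uniformly for $\psi$ in compact subsets of $(0,\pi/2)$,

$$\frac{e^{-z/2}\Lambda_n(z)}{n!}=\frac{n^{1/4}z^{-3/4}}{\sqrt{\pi\sin\psi}}\Big\{\sin\Big(m(\sin2\psi-2\psi)+\frac{3\pi}4\Big)+O(n^{-1})\Big\}.$$

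As $\sigma<2$, this applies near $z=s+2m$. The derivative of the phase with respect to $z$ is $\frac12\tan\psi$. So for large $m$ there is an interval $[X_1,X_2]$ on which the expression in braces, at $z=u+s$, is at least $1/4$. It can be chosen with $X_i=2m+O(1)$ and with length bounded away from zero. On this interval

$$\frac{u^ne^{-u}\Lambda_n(u+s)}{n!\,s^n}\ge c_1m^{-1/2}\Big(\frac us\Big)^ne^{(s-u)/2}\ge c_2\,m^{-1/2}\varrho(\sigma)^m,$$

with positive constants that depend only on $\sigma$. We integrate over $[X_1,X_2]$ and use $\int_0^Xu^ne^{-u}\,du\le n!$. This gives

$$|R(X_1,s)|+|R(X_2,s)|\ge c_3\,m^{-1/2}\varrho(\sigma)^m,$$

and Lemma 5.2 completes the proof. □

By Lemma 5.2, $K_n$ is nondecreasing in $\gamma$. Thus there is a threshold below which the transformation never does harm, and by Theorem 5.1 it is asymptotic to $\tau/(2m)$. Andersson's shift corresponds to $\sigma=1/\sqrt2$ and lies beyond it. Although that shift is asymptotically best on the half-line, for suitable $A$ and $v$ it loses against the polynomial space by an exponential factor with base $\varrho(1/\sqrt2)\approx1.48$.

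The pointwise bound (5.3) also has a consequence for the computed vectors. In exact arithmetic, the error of the $m$th shift-and-invert Lanczos iterate is at most twice the best uniform error from $\mathcal R_n(s)$ on the spectral interval of $\tau A$; compare the proof of [14, Lemma 3.1]. Under condition (i) it is therefore at most twice the best uniform *polynomial* error of degree $n$ on that interval. This is the standard a priori bound for the ordinary Lanczos method, whose convergence is analyzed in [7].

**6. Summary and outlook.** For the exponential of a symmetric positive semi-definite matrix at a fixed time, the search over $n$ nonnegative shifts reduces to a search over one. If $v$ has components in at least $n+3$ eigenspaces, the remaining function of one positive variable has at most $n$ local minima, and the signs of the Lanczos coordinates of $y$ count those below any given shift. On the half-line there are exactly $n$. Shifts up to $\tau/((2+o(1))m)$ never give a worse space than the polynomial method.

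We have not shown that the error of the Lanczos iterate follows the pattern of Theorem 4.1. We also do not know whether $\gamma\le\tau/(2m)$ implies $K_n(\gamma)\le1$ for every $m$. For sectorial operators the counting of real zeros is not available, and other arguments would be needed.
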